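\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}\quad}

\title{Multi-Party Campaigning with Simultaneous and Secret Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kouteck\'y and Talmon showed that winning strategies for competing bribers can be found efficiently when there are few rounds and few voter types, by writing the campaign as a short formula of Presburger arithmetic. Their bribers take turns in full view of each other. We ask what happens when the parties cannot see everything and therefore have to randomize. Numbers of voters are given in binary throughout.

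If the parties move simultaneously and each round is disclosed when it ends, then a subgame-perfect $\eps$-equilibrium can be computed in linear time for every fixed $\eps>0$ and every fixed set of rules definable in Presburger arithmetic. The algorithm is fixed-parameter tractable and can match the payoffs of any subgame-perfect equilibrium up to $\eps$. If one party may keep two of its moves secret for one more round, then tractability fails. There is a single two-party Plurality campaign, with fixed candidates, voter types and rounds, and with permitted vote changes that depend on the turn, for which it is \PSPACE-hard to tell a winning probability of at least $0.99$ from one of at most $0.75$. The reason is that one secret move lets a referee who can only add and compare test divisibility with constant error.
\end{abstract}

\section{Introduction}

Bribery problems ask whether an agent can change the outcome of an election by changing a limited number of votes~\cite{FHH}. A dependable principle in their study is that they become easy when there are few types of voters, for instance because there are few candidates. The electorate is then a short vector of counts, and the problem concerns only a few integer variables~\cite{KKM}. Kouteck\'y and Talmon~\cite{KT} carried this principle over to competing bribers. They express a campaign of few rounds in Presburger arithmetic, the first-order theory of the integers with addition and order, using one block of quantifiers per move. They then show that deciding such formulas is fixed-parameter tractable in their length and their largest coefficient.

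This reduction needs the parties to move one at a time and in full view. Parties in a real campaign act at the same time, pursue their own goals, and conceal what they can. Good play then requires randomization, and the natural solution is a mixed equilibrium. A mixed strategy is a distribution over exponentially many moves, which a first-order formula cannot quantify over. So it is not clear whether the principle survives.

We show that the answer depends on when the moves are disclosed, and that a delay of one round makes the difference. Numbers of voters and budgets are always written in binary, and $n$ denotes their total bit length.

\mypara{Our Contributions}
\textbf{(1)} Consider any game with Presburger rules, simultaneous moves and uniform random draws, in which each stage is disclosed when it ends. We compute a subgame-perfect $\eps$-equilibrium in time $f\cdot n$. Here $f$ depends only on $\eps$ and on the size of the rules, which includes the numbers of parties, rounds and voter types, and the coefficients. The payoffs of any exact subgame-perfect equilibrium can be matched up to $\eps$ (Theorem~\ref{thm:open}).
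\textbf{(2)} If two moves of one party are disclosed a round later, then approximating the winning probability within a constant is \PSPACE-hard. This holds for one fixed two-party Plurality campaign whose permitted vote changes depend on the turn. With a single secret move, each level of the polynomial hierarchy reduces to some fixed campaign (Theorem~\ref{thm:secret}).
\textbf{(3)} With three parties and privately shown moves, approximating the best equilibrium of a fixed game is \NEXP-hard, so it provably has no polynomial-time algorithm (Corollary~\ref{cor:three}).

The main new tool is a two-round game that tests whether $c$ divides $d$, although its rules are linear with small coefficients. A party claiming that $c\mid d$ is shown points $\ve y$ of a $c\times c$ grid and must answer with the integer points $(d/c)\ve y$. The rules cannot check these answers. However, if the claim is false, then most answers have a nonzero error, and the opponent can secretly bet on its direction. No distribution of directions in the plane is nearly invariant under $\mathrm{SL}_2(\Z)$, and this gives the opponent an advantage that is independent of $c$ and $d$.

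\subsection{Related Work}

The closest work is~\cite{KT}, which builds on the society vectors of Knop et al.~\cite{KKM}. Nguyen and Pak~\cite{NP} showed that short Presburger formulas are hard when they have large coefficients. Our hard games have fixed coefficients. Hemaspaandra et al.~\cite{HHR} obtained \PSPACE-completeness for online bribery, where the number of moves grows with the input.

Obtaining approximate equilibria by sampling is a standard idea~\cite{LMM}, as is the use of VC dimension to make the sample size independent of the number of moves; see, e.g.,~\cite{MY}. Describing equilibria by promised payoffs and worst punishments goes back to Abreu, Pearce and Stacchetti~\cite{Abreu,APS}. Theorem~\ref{thm:open} combines these ideas with quantifier elimination. Related algorithms are known for pure equilibria of integer programming games in fixed dimension~\cite{KRQ} and for mixed equilibria of Colonel Blotto games~\cite{BHKLL,BG}.

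Feige and Kilian~\cite{FK} showed that short games with private information capture \PSPACE{} when the referee is an arbitrary polynomial-time machine. Section~\ref{sec:qbf} is a variant of their argument. Our contribution is that the referee can be a fixed Presburger formula. Blum, Luby and Rubinfeld~\cite{BLR} test multiplication using additions, but they query a function that is fixed in advance, whereas our answering party sees all its questions before replying. Our divisibility test rests on the paradoxical action of $\mathrm{SL}_2(\Z)$ on the plane, which goes back to von Neumann~\cite{vN} and underlies the expanders of Margulis~\cite{Mar} and of Gabber and Galil~\cite{GG}. Simon and Tomkowicz~\cite{ST} used non-amenable actions for a different purpose, to construct Bayesian games without measurable approximate equilibria.

\section{Approximate Equilibria of Open Games are Fixed-Parameter Tractable}

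We write $[a..b]$ for $\{a,\dots,b\}$, use bold letters for vectors, and measure distances in the maximum norm. A set or function is \emph{definable} if it is defined by a Presburger formula. We use three known facts, all of which are effective.

\begin{itemize}
\item[(P1)] Every formula is equivalent to a Boolean combination of linear inequalities and congruences~\cite{Cooper}. Hence a definable function is piecewise affine and can be evaluated in linear time. An existential formula has a definable witness, namely the least one in a fixed definable well-order.
\item[(P2)] If $\varphi(\ve h,y)$ has finitely many solutions $y\in\Z$ for each $\ve h$, then their number is a definable function of $\ve h$~\cite{Schw}.
\item[(P3)] For every formula $\varphi(\ve y,\ve z)$ and $\beta>0$ there is an $s_0$ with the following property. Draw $s\ge s_0$ independent samples $\ve y$ from any finitely supported distribution. With probability at least $1-\beta$, for all $\ve z$ at once, the frequency of $\varphi(\cdot,\ve z)$ in the sample is within $\beta$ of its probability.
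\end{itemize}
Fact (P3) is the theorem of Vapnik and Chervonenkis~\cite{VC}. It applies because, as $\ve z$ varies, a quantifier-free formula with $r$ atoms selects at most $(t+1)^r$ subsets of any $t$ points.

\begin{definition}[Open game]
An \emph{open game} $G$ has $k$ parties, a vector $\ve x$ of integer input variables, and $\ell$ stages. A \emph{history} $\ve h$ consists of the input and the outcomes of all completed stages, and it is known to all parties. There are two kinds of stages.
\begin{itemize}
\item In a \emph{move stage}, each party $i$ chooses an integer vector $\ve m_i\in A_i(\ve h)$. The choices are simultaneous.
\item In a \emph{chance stage}, an integer is drawn uniformly from a set $A_0(\ve h)\subseteq\Z$.
\end{itemize}
All these sets are finite, nonempty, and given by Presburger formulas. There are finitely many possible payoff vectors, all rational and in $[0,1]^k$, and the complete histories that lead to each are given by a Presburger formula. The size $|G|$ is the length of this description with numbers written in unary.
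\end{definition}

Large numbers, such as voter counts and budgets, belong to the input and do not count towards $|G|$. A turn of a single party is a move stage in which the others have one option. Thus open games include the campaigns of~\cite{KT}, with any definable voting rule, budgeting scheme or diffusion step.

A strategy profile is a \emph{subgame-perfect $\eps$-equilibrium} if, after every history, no party can raise its expected payoff by more than $\eps$ by changing its strategy. For $\eps=0$ such a profile exists, by Nash's theorem and backward induction.

\begin{theorem}\label{thm:open}
There is a computable function $f$ with the following property. From an open game $G$ and a rational $\eps>0$ one can compute a finite set $\Gamma\subseteq[0,1]^k$ and, for each $\ve v\in\Gamma$, a Presburger formula $\Psi_{\ve v}(\ve x)$ and a strategy profile $\sigma^{\ve v}$, such that for every input $\ve x$ of bit length $n$:
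\begin{itemize}
\item[(a)] The payoff vector of every subgame-perfect equilibrium is within $\eps$ of some $\ve v$ for which $\Psi_{\ve v}(\ve x)$ holds. In particular, some $\Psi_{\ve v}(\ve x)$ holds.
\item[(b)] If $\Psi_{\ve v}(\ve x)$ holds, then $\sigma^{\ve v}$ is a subgame-perfect $\eps$-equilibrium whose payoff vector is within $\eps$ of $\ve v$.
\item[(c)] In that equilibrium, after each history each party chooses uniformly from a list of at most $f(|G|,\eps)$ moves. These lists, and the truth values of all $\Psi_{\ve v}(\ve x)$, can be computed in time $f(|G|,\eps)\cdot n$.
\end{itemize}
\end{theorem}

\begin{remark}
A short list of moves is something a formula can quantify over, so we would like to replace each mixed move by a small sample. The obstacle is that the continuation payoffs of an equilibrium need not be definable, so (P3) does not apply to them. We use them only on the sampled moves. Every other move is met by the worst available punishment, which is definable by induction.
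\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $\eta=1/\lceil(4\ell+2)/\eps\rceil$ and $\Gamma=\{0,\eta,2\eta,\dots,1\}^k$. We call the elements of $\Gamma$ \emph{labels}. By backward induction on the stage, we define when a label is \emph{valid} at a history and prove the following.
\begin{itemize}
\item[$(*)$] Validity is definable. If $\ve u(\ve h)$ is the expected payoff vector after $\ve h$ in a subgame-perfect equilibrium, then the label $\bar{\ve u}(\ve h)$ obtained by rounding it down is valid at $\ve h$.
\end{itemize}
Since an equilibrium exists, $(*)$ implies that every history has a valid label. At a complete history, the only valid label is the payoff vector rounded down.

\mypara{Chance stages}
A label $\ve v$ is valid at $\ve h$ if each $y\in A_0(\ve h)$ can be given a label valid at $(\ve h,y)$ so that the average of these labels is within $2\eta$ of $\ve v$. The labels $\bar{\ve u}(\ve h,y)$ show that $\bar{\ve u}(\ve h)$ is valid.

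For definability, let $n_S$ be the number of $y\in A_0(\ve h)$ whose set of valid labels is exactly $S\subseteq\Gamma$. It is definable by (P2). The condition says that each $n_S$ splits into nonnegative integers $n_{S,\ve w}$, for $\ve w\in S$, with
\[
\Bigl\|\sum_{S,\ve w}n_{S,\ve w}(\ve w-\ve v)\Bigr\|\le 2\eta\sum_S n_S .
\]
This is a Presburger condition. Given the numbers $n_{S,\ve w}$, we hand out the labels within each class in increasing order of $y$. The label of $y$ is then definable, again by (P2).

\mypara{Move stages}
For a profile $\ve m=(\ve m_1,\dots,\ve m_k)$, let $\pi^i(\ve m)$ be the label valid at $(\ve h,\ve m)$ with the smallest $i$-th coordinate, with ties broken in a fixed way. It is definable from $\ve h$ and $\ve m$.

Let $s$ be an integer, fixed below. A \emph{plan} consists of a list $L_i$ of $s$ moves from $A_i(\ve h)$ for each party $i$, and a label $\ve w(\ve m)$ valid at $(\ve h,\ve m)$ for each $\ve m\in L_1\times\dots\times L_k$. Lists may contain repetitions, but equal profiles get equal labels. We extend $\ve w$ to all other profiles by $\ve w(\ve m)=\pi^i(\ve m)$, where $i$ is the first party whose move is not on its list. Write $\E_L$ for the expectation when the unspecified moves are drawn independently and uniformly from the lists. A label $\ve v$ is valid at $\ve h$ if some plan satisfies
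\begin{equation}\label{eq:plan}
\|\E_L\,\ve w-\ve v\|\le2\eta
\qquad\text{and}\qquad
\E_L\,w_i(\ve m_i,\cdot)\le v_i+2\eta\quad\text{for all $i$ and all $\ve m_i\in A_i(\ve h)$.}
\end{equation}
For fixed $s$ this is definable.

To prove the rest of $(*)$, let $\tau_i$ be the mixed move of party $i$ at $\ve h$ in the equilibrium. Fill each $L_i$ with $s$ independent samples from $\tau_i$, and put $\ve w=\bar{\ve u}(\ve h,\cdot)$ on the product of the lists. We claim that with positive probability
\begin{itemize}
\item[(i)] $\|\E_L\,\bar{\ve u}-\E_\tau\,\bar{\ve u}\|\le\eta$;
\item[(ii)] $\E_L\,\bar u_i(\ve m_i,\cdot)\le\E_\tau\,\bar u_i(\ve m_i,\cdot)+\eta$ for all $i$ and all $\ve m_i\in L_i$;
\item[(iii)] $\E_L\,\pi^i_i(\ve m_i,\cdot)\le\E_\tau\,\pi^i_i(\ve m_i,\cdot)+\eta$ for all $i$ and all $\ve m_i\in A_i(\ve h)$.
\end{itemize}
Items (i) and (ii) concern $k+ks$ averages; in (ii) we condition on the entry $\ve m_i$. Each average has the stated $\tau$-expectation as its mean, depends on at most $ks$ independent samples, and changes by at most $1/s$ when one sample changes. By McDiarmid's inequality~\cite{McD}, (i) or (ii) fails with probability at most $2(k+ks)e^{-2\eta^2s/k}$. This is less than $1/2$ for large $s$.

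For (iii), apply (P3) to each level set of each $\pi^i_i$, taking the move of one party $j$ as $\ve y$ and everything else as $\ve z$. For large $s$, the following holds with probability at least $1/2$: for all $i$ and $j$, and whatever the other moves are, replacing $\tau_j$ by the uniform distribution on $L_j$ changes the expectation of $\pi^i_i$ by at most $\eta/k$. Replacing the distributions one at a time gives (iii). This proves the claim. A suitable $s$ is computable and depends neither on $\ve h$ nor on the equilibrium.

Now put $\ve v=\bar{\ve u}(\ve h)$. Both $v_i$ and $\E_\tau\,\bar u_i$ lie between $u_i(\ve h)-\eta$ and $u_i(\ve h)$, so (i) gives the first part of~\eqref{eq:plan}. By $(*)$ at the next stage we have $\pi^i_i\le\bar u_i\le u_i$ at every profile. By the equilibrium property, $\E_\tau\,u_i(\ve m_i,\cdot)\le u_i(\ve h)\le v_i+\eta$. So the second part of~\eqref{eq:plan} follows from (ii) for moves on the list and from (iii) for all other moves. This proves $(*)$.

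\mypara{The strategies}
Let $\Psi_{\ve v}(\ve x)$ say that $\ve v$ is valid at the initial history. Then (a) follows from $(*)$. To define $\sigma^{\ve v}$, give the initial history the label $\ve v$. At each labeled history, take the least witness of validity, and let it label all successors. At a move stage, the parties play uniformly from its lists. The labels and lists are definable functions of the history. The entries of a history have $O(n)$ bits, because the largest norm in a finite definable set is a definable function of its parameters. So (P1) gives (c).

Finally, suppose that $r$ stages remain after a history with label $\ve v'$. By induction on $r$, the expected payoff vector is within $(2r+1)\eta$ of $\ve v'$, and no change of strategy gives party $i$ more than $v'_i+(2r+1)\eta$. Indeed, rounding the final payoffs costs $\eta$, and by the definition of validity each stage adds at most $2\eta$. A deviation therefore gains at most $(4\ell+2)\eta\le\eps$, which proves (b).
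\end{proof}

\section{A Basic Model with Secret Moves}

We now turn to campaigns in which some moves stay hidden for longer. Since our aim is a lower bound, we keep the model small: there are two bribers, no chance moves, and the voting rule is Plurality.

\subsection{Societies and Moves}

Each voter has one of finitely many \emph{types}, and the type determines the candidate for whom the voter votes. A \emph{society} lists the number of voters of each type. A \emph{move} specifies, for pairs of types $(i,j)$, how many voters of type $i$ become type $j$. It cannot take more voters from a type than are present. A candidate is the \emph{unique Plurality winner} if it has more votes than every other candidate.

\subsection{A Formal Model}

\begin{definition}[Plurality campaign]
A \emph{Plurality campaign} consists of candidates, one of which is called $p$, voter types, and a number of rounds. In each round \emph{our briber} takes a turn and then \emph{the other briber} takes a turn. Each turn has a set of permitted pairs of types, and some turns of our briber are marked as \emph{secret}.

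An \emph{instance} consists of the initial society and a budget for each turn, in binary. In its turn, a briber moves voters along permitted pairs, in total at most as many as the budget. Both bribers know the instance and remember what they have seen. Moves are seen immediately, except that a secret move is shown to the other briber only at the end of the following round. Until then, no other turn may involve the types of the secret turn.

The \emph{value} of an instance is the largest probability with which our briber, using a randomized strategy, can guarantee that $p$ ends as the unique Plurality winner.
\end{definition}

In the terms of~\cite{KT}, every move cost is $1$ or $\infty$, and the costs depend on the turn.

\begin{theorem}\label{thm:secret}
Let $0<\delta<1/4$.
\begin{itemize}
\item[(a)] There is a Plurality campaign with two secret turns for which it is \PSPACE-hard to distinguish instances of value at least $1-\delta$ from instances of value at most $3/4$.
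\item[(b)] For every language in the polynomial hierarchy there are a Plurality campaign with one secret turn and a polynomial-time reduction that maps members to instances of value at least $1-\delta$ and non-members to instances of value at most $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
The delay cannot be shortened, unless the classes involved collapse to \textsf{P}. A move that is disclosed at the end of its own round is simultaneous with the reply, so Theorem~\ref{thm:open} then approximates the value in linear time. The same goes for taking $\delta=0$. The value is $1$ exactly when our briber wins without secrecy, and this can be decided as in~\cite{KT}.
\end{remark}

\section{Hardness via Secret Bets}

We first prove Theorem~\ref{thm:secret} for abstract games. A \emph{duel} is a game between a \emph{challenger} and a \emph{defender} with the rounds and secret turns described above. The challenger has the role of our briber. The input and the moves are vectors of nonnegative integers of fixed dimensions. The legal moves in each turn form a finite nonempty set that is definable from what the mover has seen, and a Presburger formula decides who has won. The \emph{value} is the winning probability that the challenger can guarantee. Section~\ref{sec:plurality} turns duels into campaigns.

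\subsection{A Betting Game}

Fix finite nonempty sets $Q$ of \emph{questions}, $A$ of \emph{answers}, and $B$ of \emph{bets}. Each bet $b$ comes with two questions $q^+_b,q^-_b\in Q$ and two functions $F^+_b,F^-_b\colon A\to\{0,1\}$. For a map $\alpha\colon Q\to A$, the \emph{gain} of $b$ against $\alpha$ is
\[
F^+_b\bigl(\alpha(q^+_b)\bigr)-F^-_b\bigl(\alpha(q^-_b)\bigr).
\]
We identify the signs $\pm$ with the numbers $\pm1$. The \emph{betting game with $r$ bets} has two rounds.
\begin{enumerate}
\item The challenger secretly chooses bets $b_1,\dots,b_r$ and signs $s_1,\dots,s_r$.
\item The defender chooses a sign $j$.
\item The challenger announces questions $q_1,\dots,q_r$.
\item The defender gives answers $a_1,\dots,a_r$.
\end{enumerate}
Then the secret is disclosed. The challenger wins if $q_i=q_{b_i}^{js_i}$ for all $i$ and
\[
Z=\sum_{i=1}^r js_i\,F_{b_i}^{js_i}(a_i)>0 .
\]
So the defender sees one question of each bet, but is not told which of the two it is.

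\begin{lemma}\label{lem:bet}
\leavevmode
\begin{itemize}
\item[(a)] If there is a map $\alpha$ against which every bet has gain $0$, then the defender can win with probability at least $1/2$.
\item[(b)] If some distribution on $B$ has expected gain at least $\gamma>0$ against every map $\alpha$, then the challenger can win with probability at least $1-2e^{-\gamma^2r/32}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The defender chooses $j$ uniformly and answers according to $\alpha$. Fix the secret, and let $f_i$ be the common value of $F^+_{b_i}(\alpha(q^+_{b_i}))$ and $F^-_{b_i}(\alpha(q^-_{b_i}))$. If the announcement is correct, then $Z=j\sum_is_if_i$. This is positive for at most one value of $j$.

(b) Let $b$ be drawn from the given distribution and let $s$ be an independent uniform sign. For each question $q$ that occurs as $q^s_b$ with positive probability, put
\[
g(q)=\min_{a\in A}\E\bigl[sF^s_b(a)\bigm|q^s_b=q\bigr].
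\]
Let $\alpha$ choose a minimizer for each $q$. Then $\E\,g(q^s_b)$ is half the expected gain against $\alpha$, so it is at least $\gamma/2$.

The challenger draws $r$ independent copies of $(b,s)$ and announces correctly. Fix a deterministic strategy of the defender. It fixes $j$, and the pairs $(b_i,js_i)$ are again independent copies of $(b,s)$. By Hoeffding's inequality, $\sum_ig(q_i)\ge\gamma r/4$ except with probability $e^{-\gamma^2r/32}$. Condition on questions for which this holds. The answers are now fixed, and the summands of $Z$ are still independent. They lie in $[-1,1]$ and have means at least $g(q_i)$. By Hoeffding's inequality again, $Z\le0$ has probability at most $e^{-\gamma^2r/32}$.
\end{proof}

\subsection{Testing Divisibility}

\begin{lemma}\label{lem:div}
For every $\delta>0$ there is a two-round duel with one secret turn and inputs $c\ge1$ and $d\ge0$ whose value is at most $1/2$ if $c\mid d$, and at least $1-\delta$ otherwise.
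\end{lemma}

\begin{proof}
Give each nonzero $\ve e\in\R^2$ the slope $e_2/e_1$, where vertical vectors have slope $-\infty$. Let $K_+$ be the set of nonzero vectors with slope in $[0,\infty)$, and $K_-$ the set of those with slope in $[-\infty,0)$. These two sets partition $\R^2\setminus\{\ve 0\}$, and membership in each depends only on the signs of the coordinates. Consider the shears
\[
U(e_1,e_2)=(e_1+e_2,\,e_2),\qquad V(e_1,e_2)=(e_1,\,e_1+e_2).
\]
The sets $UK_+$ and $VK_+$ consist of the slopes in $[0,1)$ and $[1,\infty)$, so they partition $K_+$. The sets $U^{-1}K_-$ and $V^{-1}K_-$ consist of the slopes in $[-1,0)$ and $[-\infty,-1)$, so they partition $K_-$. Let
\[
\mathcal P=\{(U,K_+),\ (V,K_+),\ (U^{-1},K_-),\ (V^{-1},K_-)\}.
\]
As $(S,K)$ ranges over $\mathcal P$, the sets $K$ cover every nonzero vector twice, and the sets $SK$ cover it once. Hence, for all $\ve e\in\R^2$,
\begin{equation}\label{eq:paradox}
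\sum_{(S,K)\in\mathcal P}\bigl(\mathbf 1[\ve e\in K]-\mathbf 1[\ve e\in SK]\bigr)=\mathbf 1[\ve e\ne\ve 0].
\end{equation}

\mypara{The game}
Let $Q=[0..c-1]^2$ and $A=[0..d]^2$. A bet consists of a pair $(S,K)\in\mathcal P$, a point $\ve y\in Q$, and a center $\ve t$ with $2\ve t\in[0..2d]^2$. Let $\ve k\in\{-1,0,1\}^2$ be the vector for which $S\ve y-c\ve k\in Q$. We set
\begin{align*}
q^+&=\ve y, & F^+(\ve a)&=\mathbf 1[\ve a-\ve t\in K],\\
q^-&=S\ve y-c\ve k, & F^-(\ve a)&=\mathbf 1[S^{-1}(\ve a+d\ve k)-\ve t\in K].
\end{align*}
After distinguishing the finitely many cases for $(S,K)$ and $\ve k$, all of this is linear in $c,d,\ve y,\ve a$ and $2\ve t$, with fixed coefficients. So for fixed $r$ the betting game is a duel. Put $\lambda=d/c$, and note that
\begin{equation}\label{eq:transport}
S^{-1}(\ve a+d\ve k)-\lambda\ve y=S^{-1}(\ve a-\lambda q^-).
\end{equation}

\mypara{The case $c\mid d$}
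Let $\alpha(\ve y)=\lambda\ve y$, which lies in $A$. By~\eqref{eq:transport}, both $F^+(\alpha(q^+))$ and $F^-(\alpha(q^-))$ equal $\mathbf 1[\lambda\ve y-\ve t\in K]$. Every bet has gain $0$, and Lemma~\ref{lem:bet}(a) applies.

\mypara{The case $c\nmid d$}
Choose $(S,K)$ and $\ve y$ uniformly and independently. Obtain $\ve t$ from $\lambda\ve y$ by replacing each non-integer coordinate $\xi$ by $\lfloor\xi\rfloor+1/2$. For every integer vector $\ve z$, the coordinates of $\ve z-\ve t$ have the same signs as those of $\ve z-\lambda\ve y$. We may therefore replace $\ve t$ by $\lambda\ve y$ in $F^+$ and $F^-$.

Take any $\alpha\colon Q\to A$, and let $\ve e(\ve y)=\alpha(\ve y)-\lambda\ve y$ be its error. By~\eqref{eq:transport}, the gain of the bet is
\[
\mathbf 1[\ve e(q^+)\in K]-\mathbf 1[\ve e(q^-)\in SK].
\]
Since $S$ permutes $(\Z/c\Z)^2$, for each pair $(S,K)$ both $q^+$ and $q^-$ are uniform on $Q$. By~\eqref{eq:paradox}, the expected gain is $\frac14\Pr[\ve e(\ve y)\ne\ve 0]$.

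The error can vanish only if $\lambda\ve y$ is an integer vector. This requires both coordinates of $\ve y$ to be multiples of $c/\gcd(c,d)\ge2$, which has probability at most $1/4$. So the expected gain is at least $3/16$, and Lemma~\ref{lem:bet}(b) applies with an $r$ that depends only on $\delta$.
\end{proof}

\subsection{Testing Computations}

Divisibility is enough to simulate any polynomial-time referee, and somewhat more.

\begin{lemma}\label{lem:ph}
Let $P$ be a relation on the nonnegative integers that lies in the polynomial hierarchy, and let $\delta>0$. There are a duel with one secret turn and vectors $\ve z_n$, computable in time polynomial in $n$, with the following property. For every $\ve x$ with entries below $2^n$, the value on input $(\ve x,\ve z_n)$ is at most $1/2$ if $P(\ve x)$ holds, and at least $1-\delta$ otherwise.
\end{lemma}

\begin{proof}
We use a theorem of Bennett and Wrathall~\cite{Wra}; see also~\cite[Chapter~V.2]{HP}. It says that every relation on binary numbers that a multitape Turing machine decides in linear time is defined by a formula over $+,\times,\le$ whose quantifiers are bounded by terms.

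Write $P(\ve x)$ as a fixed number of quantifiers over numbers of polynomially many bits, followed by the acceptance condition of a polynomial-time machine. The statement that this machine accepts within as many steps as a number $u$ has bits is decidable in linear time, so the theorem applies to it. We put the quantifier bound and a sufficiently long $u$ into $\ve z_n$. We also put in a number $N$ of polynomially many bits that exceeds all the values needed below. After naming subterms by new variables, $P(\ve x)$ is expressed by a fixed formula whose quantifiers range over $[0..N]$.

Next we replace multiplication by divisibility, in the classical way~\cite{Rob}. Products are expressed through squares by $2ab=(a+b)^2-a^2-b^2$. For $a\ge1$, the number $a^2+a$ is the least positive common multiple of $a$ and $a+1$. We regard the atom $c\mid d$ as false when $c=0$. Push all negations to the atoms, and replace each negated divisibility $c\nmid d$ by
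\[
c=0\ \vee\ \exists d'\,\bigl(d'<d<d'+c\ \wedge\ c\mid d'\bigr).
\]
In prenex form, the formula now consists of quantifiers followed by a disjunction of conjunctions of linear inequalities and unnegated divisibilities.

The parties evaluate this formula by public moves, passing where necessary. The defender chooses the existential variables and the challenger the universal ones. Then the defender chooses a conjunction and the challenger chooses one of its atoms. The defender can force a true atom if $P(\ve x)$ holds, and otherwise the challenger can force a false one.

If the chosen atom is $c\mid d$ with $c\ge1$, they play the duel of Lemma~\ref{lem:div} on $(c,d)$. The truth of any other atom is definable, and they play that duel on $(1,0)$ if it is true and on $(2,1)$ if it is false.
\end{proof}

\subsection{Testing Quantified Boolean Formulas}\label{sec:qbf}

\begin{lemma}\label{lem:qbf}
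For every $\delta>0$ there are a duel with two secret turns and a polynomial-time map that sends true quantified Boolean formulas to inputs of value at most $3/4$, and false ones to inputs of value at least $1-\delta$.
\end{lemma}

\begin{proof}
We use the arithmetization of Shamir~\cite{Sha} in the form given by Shen~\cite{Shen}. From a quantified Boolean formula $\Phi$ it computes positive integers $T$ and $D$, polynomial in $|\Phi|$. For every prime field $\F$ with more than $D$ elements, it assigns a value $v(w)\in\F$ to each word $w$ over $\F$ of length at most $T$, with the following properties.
\begin{itemize}
\item The value of the empty word is $1$ if $\Phi$ is true, and $0$ otherwise.
\item If $|w|<T$, then $t\mapsto v(wt)$ is a polynomial $g_w$ of degree at most $D$. Moreover $v(w)=O_w(g_w)$, where $O_w(g)$ is computable in polynomial time from $\Phi$, $w$ and $g$.
\item If $|w|=T$, then $v(w)$ is computable in polynomial time.
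\end{itemize}
Let $\F$ be the smallest prime field with at least $2D(T+1)$ elements.

We define a betting game. The questions are the words, and the answers are the polynomials of degree at most $D$. A bet is a word $w$ together with an element $z\in\F$. If $w=w't$, then $q^+=w'$ and $F^+(g)=\mathbf 1[g(t)\ne z]$. If $w$ is empty, then $q^+=w$ and $F^+(g)=\mathbf 1[1\ne z]$. In all cases $q^-=w$. We put $F^-(g)=\mathbf 1[O_w(g)\ne z]$ if $|w|<T$, and $F^-(g)=\mathbf 1[v(w)\ne z]$ if $|w|=T$.

If $\Phi$ is true, let $\alpha(w)=g_w$ for $|w|<T$, with arbitrary answers at length $T$. Both terms of every gain equal $\mathbf 1[v(w)\ne z]$, so Lemma~\ref{lem:bet}(a) applies.

If $\Phi$ is false, choose $i\in[0..T]$ uniformly, choose a uniform word $w$ of length $i$, and put $z=v(w)$. Given $\alpha$ and $0\le i<T$, let $\beta_i$ be the fraction of words $w$ of length $i$ with $\alpha(w)\ne g_w$. Put $\beta_{-1}=1$ and $\beta_T=0$. Distinct polynomials of degree at most $D$ agree on at most $D$ points. So, given $i$, the first term of the gain has expectation at least $\beta_{i-1}-D/|\F|$, and the second has expectation at most $\beta_i$. The sum over $i$ telescopes, and the expected gain is at least
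\[
\frac1{T+1}-\frac D{|\F|}\ \ge\ \frac1{2(T+1)} .
\]
By Lemma~\ref{lem:bet}(b), with $r=O(T^2)$ bets the challenger wins with probability at least $1-\delta/2$.

This betting game is not yet a duel. However, each of its four moves has polynomial length, and its winner is computable in polynomial time. Encode $\Phi$ and each move by a single integer below $2^n$, where $n$ is polynomial in $|\Phi|$ and malformed codes stand for a default move. Let $P$ be the polynomial-time relation saying that, for the given formula and four moves, the defender has won.

The duel has as its input the code of $\Phi$, the bound $2^n$, and $\ve z_n$. In its first two rounds the parties choose the four integers, the first one secretly. Then the secret is disclosed, and they play the duel of Lemma~\ref{lem:ph} for $P$ and $\delta/2$, whose winner wins overall. These rules do not depend on $\Phi$. If $\Phi$ is true, the defender wins with probability at least $\frac12\cdot\frac12$. If $\Phi$ is false, the challenger wins with probability at least $(1-\delta/2)^2\ge1-\delta$.
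\end{proof}

\subsection{From Duels to Plurality Campaigns}\label{sec:plurality}

\begin{lemma}\label{lem:plurality}
For every duel there are a Plurality campaign with the same number of secret turns and a polynomial-time map from inputs of the duel to instances of the campaign that preserves the value.
\end{lemma}

\begin{proof}
By (P1), we can compute a number $N\ge1$ that bounds the input and all legal moves. Allow every move with entries in $[0..N]$, and add to the winning condition that the first party to make an illegal move loses. Each party can still guarantee what it could before, so the value is unchanged.

Let $W$ be the resulting formula for a win of the challenger. Eliminate its quantifiers and negations. Replace each congruence by an equation with new variables, and each multiple of a variable by a sum of variables constrained to equal it. Then $W$ holds if and only if constantly many auxiliary variables, with values in $[0..O(N)]$, can be chosen to satisfy a fixed conjunction of clauses. Each clause is a disjunction of inequalities
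\[
e\colon\quad\sum_{y\in I_e}y-\sum_{y\in J_e}y\le b_e .
\]
Here $I_e$ and $J_e$ are disjoint sets of move entries and auxiliary variables, and only the integers $b_e$ depend on the input. We treat different occurrences of an inequality as different inequalities. Give each $e$ a slack variable $z_e\in[0..M]$, where $M\ge1$ exceeds every possible violation. Now $W$ holds if and only if the auxiliary and slack variables can be chosen so that
\begin{itemize}
\item[(A)] $\sum_{y\in I_e}y-\sum_{y\in J_e}y-z_e\le b_e$ for every $e$, and
\item[(B)] every clause contains an inequality $e$ with $z_e=0$.
\end{itemize}

\mypara{Choosing the variables}
Represent each variable $y$ with range $[0..N_y]$ by a bloc of $N_y$ voters. They start in a type $y^0$, and the value of $y$ is the number of them moved to a type $y^1$. All types $y^0$ vote for one minor candidate, and all types $y^1$ for another. Each turn of the duel becomes a turn that permits the pairs $(y^0,y^1)$ for the entries $y$ of that move, with a budget large enough to move all these voters. Secret turns remain secret. After all secrets are disclosed, our briber has one more such turn, for the auxiliary and slack variables. From then on our briber has no permitted pairs.

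\mypara{Checking the conditions}
We add a rival candidate for each clause and for each inequality, each with a type of supporters. For each $e$, the other briber gets a turn with budget $1$. In it, a voter of type $z_e^1$ may become a supporter of the rival of the clause containing $e$. So the rival of a clause $C$ can gain $|C|$ votes if and only if (B) fails for $C$.

In a last turn, with a budget that covers all blocs, the other briber may turn voters of the types $y^1$ for $y\in I_e$, $y^0$ for $y\in J_e$, and $z_e^0$ into supporters of the rival of $e$. The number of voters available to this rival is
\[
\sum_{y\in I_e}y+\sum_{y\in J_e}(N_y-y)+M-z_e .
\]
It exceeds $\theta_e=b_e+\sum_{y\in J_e}N_y+M$ if and only if (A) fails for $e$.

Let $H$ exceed the total size of the blocs, every $\theta_e$, and the length of every clause. Initially $p$ has $H$ supporters, the rival of a clause $C$ has $H-|C|$, and the rival of an inequality $e$ has $H-1-\theta_e$. None of these voters can be moved. The minor candidates never reach $H$ votes, and the other briber can bring some rival to $H$ votes if and only if (A) or (B) fails. So once the moves of the duel have been made, our briber can force a win if $W$ holds, and the other briber can force a win if it does not.
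\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secret}]
Part (a) follows from Lemmas~\ref{lem:qbf} and~\ref{lem:plurality}, since falsity of quantified Boolean formulas is \PSPACE-complete. For (b), apply Lemma~\ref{lem:ph} to the complement of the language, and then apply Lemma~\ref{lem:plurality}.
\end{proof}

\section{Enriched Models}

Theorem~\ref{thm:open} both finds an approximate equilibrium and approximates the set of equilibrium payoffs. We record how secrecy affects each of these tasks. An \emph{$\eps$-Nash equilibrium} is a profile in which no party can gain more than $\eps$ by deviating, measured from the start of the game.

\subsection{Finding Any Equilibrium}

\begin{corollary}
There is a fixed two-party constant-sum game with definable rules and two secret turns for which computing the first mixed move of any $0.01$-Nash equilibrium is \PSPACE-hard.
\end{corollary}

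\begin{proof}
Take the campaign of Theorem~\ref{thm:secret}(a) with $\delta=1/16$. Before it starts, let our briber either play it or settle for the payoffs $(7/8,1/8)$. In a $0.01$-Nash equilibrium, the strategy of our briber guarantees the value of this new game up to $0.02$. If the campaign has value at least $15/16$, then settling with probability at least $1/2$ loses at least $1/32$. If it has value at most $3/4$, then playing with probability at least $1/2$ loses at least $1/16$. So the more likely first move reveals which case holds.
\end{proof}

\subsection{Allies Who Cannot Coordinate}

Suppose that two parties, such as a candidate and an independent support group, win or lose together against a third party but receive different information.

\begin{corollary}\label{cor:three}
There is a fixed three-party game with definable rules, in which some moves are secret or shown to only one party, for which the following two cases are \NEXP-hard to distinguish. Either the two allies win with probability at least $1/2$ in some Nash equilibrium, or they win with probability at most $0.03$ in every $0.01$-Nash equilibrium.
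\end{corollary}

\begin{proof}
Every language in \NEXP{} has a two-prover one-round proof system with a polynomial-time verifier, perfect completeness, and soundness error at most $0.01$~\cite{FL}. Fix such a system for a complete language. The third party secretly chooses the verifier's coins and two questions, each encoded as an integer. Each ally sees one question, and the allies answer simultaneously. Then everything is disclosed. The first ally now acts as the defender in Lemma~\ref{lem:ph}, with $\delta=0.01$, for the statement that the questions do not match the coins or the verifier accepts.

On a member of the language, the allies can guarantee $1/2$ with independent strategies. By a theorem of von Stengel and Koller~\cite{vSK}, independent strategies that maximize the guaranteed payoff of a team against one adversary extend to a Nash equilibrium. On a non-member, the third party guarantees $0.98$ by choosing the coins uniformly, asking the matching questions, and then playing as in Lemma~\ref{lem:ph}. It therefore gets at least $0.97$ in every $0.01$-Nash equilibrium.
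\end{proof}

\section{Discussion and Outlook}

Having few voter types and few rounds makes approximate equilibria tractable for any fixed number of self-interested parties, as long as the rules are definable and each round is disclosed when it ends. This fails once a party can make a public reply while an earlier move of its own is still hidden. The two proofs show where the difference lies. In an open game, a small sample is nearly as good as any mixed move. In the betting game, the challenger relies on a widely spread secret, so that the announced questions do not give it away.

\mypara{Unrestricted swaps}
Our hard campaigns permit different vote changes in different turns. We do not know whether Theorem~\ref{thm:secret} holds in the most basic model of~\cite{KT}, with the Borda rule and every swap available at unit cost.

\mypara{Exact complexity}
A fixed two-party campaign has an exponentially large game tree with perfect recall, so linear programming solves it in exponential time~\cite{KM}. This leaves a gap above our \PSPACE{} lower bound. We also do not know whether one secret turn is enough for \PSPACE-hardness.

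\mypara{Dependence on the parameters}
The function $f$ in Theorem~\ref{thm:open} comes from repeated quantifier elimination, and we have not tried to make it small. Practical bounds for particular voting rules would be valuable.

\begin{thebibliography}{99}\small
\bibitem{Abreu} D. Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 1988.
\bibitem{APS} D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
\bibitem{BHKLL} D. Beaglehole, M. Hopkins, D. Kane, S. Liu, and S. Lovett. Sampling equilibria: Fast no-regret learning in structured games. In \emph{SODA}, 2023. arXiv:2201.10758.
\bibitem{BG} M. Bichler and A. Ghosh. The complexity of discrete Colonel Blotto games. arXiv:2612.00487, 2026.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.} 47, 1993.
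\bibitem{Cooper} D. C. Cooper. Theorem proving in arithmetic without multiplication. \emph{Machine Intelligence} 7, 1972.
\bibitem{FHH} P. Faliszewski, E. Hemaspaandra, and L. A. Hemaspaandra. How hard is bribery in elections? \emph{J. Artif. Intell. Res.} 35, 2009.
\bibitem{FK} U. Feige and J. Kilian. Making games short. In \emph{STOC}, 1997.
\bibitem{FL} U. Feige and L. Lov\'asz. Two-prover one-round proof systems: Their power and their problems. In \emph{STOC}, 1992.
\bibitem{GG} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.} 22, 1981.
\bibitem{HP} P. H\'ajek and P. Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem{HHR} E. Hemaspaandra, L. A. Hemaspaandra, and J. Rothe. The complexity of online bribery in sequential elections. arXiv:1906.08308, 2019.
\bibitem{KKM} D. Knop, M. Kouteck\'y, and M. Mnich. A unifying framework for manipulation problems. In \emph{AAMAS}, 2018.
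\bibitem{KM} D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. \emph{Games Econ. Behav.} 4, 1992.
\bibitem{KRQ} M. K\"oppe, C. T. Ryan, and M. Queyranne. Rational generating functions and integer programming games. \emph{Oper. Res.} 59, 2011.
\bibitem{KT} M. Kouteck\'y and N. Talmon. Multi-party campaigning. In \emph{AAAI}, 2021. arXiv:2005.04455.
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.
\bibitem{Mar} G. A. Margulis. Explicit constructions of concentrators. \emph{Problemy Peredachi Informatsii} 9, 1973.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{MY} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM} 63, 2016.
\bibitem{NP} D. Nguyen and I. Pak. Short Presburger arithmetic is hard. In \emph{FOCS}, 2017.
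\bibitem{Rob} J. Robinson. Definability and decision problems in arithmetic. \emph{J. Symb. Logic} 14, 1949.
\bibitem{Schw} N. Schweikardt. Arithmetic, first-order logic, and counting quantifiers. \emph{ACM Trans. Comput. Logic} 6, 2005.
\bibitem{Sha} A. Shamir. IP = PSPACE. \emph{J. ACM} 39, 1992.
\bibitem{Shen} A. Shen. IP = PSPACE: Simplified proof. \emph{J. ACM} 39, 1992.
\bibitem{ST} R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. \emph{Israel J. Math.} 227, 2018.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{vN} J. von Neumann. Zur allgemeinen Theorie des Masses. \emph{Fund. Math.} 13, 1929.
\bibitem{vSK} B. von Stengel and D. Koller. Team-maxmin equilibria. \emph{Games Econ. Behav.} 21, 1997.
\bibitem{Wra} C. Wrathall. Rudimentary predicates and relative computation. \emph{SIAM J. Comput.} 7, 1978.
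\end{thebibliography}

\end{document}
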